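\documentclass[a4paper,10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\top}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\row}{\overline{\underline{2,1}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}\newcommand{\mG}{\mathbf{G}}
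\newcommand{\mH}{\mathbf{H}}\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}\newcommand{\mO}{\mathbf{O}}
\newcommand{\mP}{\mathbf{P}}\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mS}{\mathbf{S}}\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mDelta}{\bm{\Delta}}\newcommand{\mGamma}{\bm{\Gamma}}
\newcommand{\va}{\mathbf{a}}\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}\newcommand{\vo}{\bm{\omega}}
\newcommand{\one}{\mathbf{1}}

\title{How Many Rows Does a Row-Sparse Pseudoinverse Keep?\\
An $m^{3/2}$ Law for Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear generalized inverse whose output has the smallest expected $\ell^1$ norm minimizes a rowwise mixed norm, so it is expected to have many zero rows. We ask how many. For an $m\times n$ matrix, general theory only places the number of surviving rows between $m$ and $m(m+1)/2$.

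We find the asymptotic answer for random matrices. In the Gaussian case, for $(1+\varepsilon)m\le n\le\exp(m^{1-\varepsilon})$, no row vanishes until $n$ reaches $\sqrt{2/3}\,m^{3/2}/\sqrt{\log m}$. At this threshold the number of zero rows has a Poisson limit. For $n\gg m^{3/2}$ the inverse keeps $(2+o(1))\,m^{3/2}\sqrt{\log(n/m^{3/2})}$ rows, and one formula covers the whole transition. The results extend to bounded symmetric entries, with constants set by the fourth moment. For sign matrices the exponent of the threshold jumps from $3/2$ to $2$.

Behind these counts is a water-filling rule on the column lengths, which approximates the optimal weight of every row. The same rule gives the support size of A- and D-optimal designs on random points, and the number of random points that touch their minimum-volume enclosing centered ellipsoid.
\end{abstract}

\section{Introduction}

A fat matrix $\mA\in\R^{m\times n}$ of full rank has infinitely many right inverses. Dokmani\'c and Gribonval \cite{DG1} choose among them by minimizing a matrix norm, in order to obtain features that the Moore-Penrose pseudoinverse (MPP) lacks. One such feature is a large number of zero rows. We begin with the setting in which it arises.

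\paragraph{Poor man's $\ell^1$ minimization on average.}
Suppose we want a solution of small $\ell^1$ norm to an underdetermined system, but can only afford to multiply the data by a fixed matrix $\mX$ with $\mA\mX=\mI$. If the data are $\mA\vu$ with $\vu\sim\mathcal N(\mathbf 0,\mI_n)$, then
\[
\E\norm{\mX\mA\vu}_1=\sqrt{2/\pi}\,\norm{\mX\mA}_{\row},
\]
where $\norm{\cdot}_{\row}$ is the sum of the Euclidean norms of the rows. The best $\mX$, denoted $\mathsf{pginv}_{\row}(\mA)$, thus minimizes a group sparsity penalty \cite[Proposition 3.1]{DG1}. The remark following that proposition concludes that $\mX$ will have zero rows. Each zero row marks a column of $\mA$ that is never used, whatever the data.

\paragraph{Designs and ellipsoids.}
Minimizing $\norm{\mX}_{\row}$ instead is equivalent to finding an A-optimal design on the columns of $\mA$, and the nonzero rows are the support of the design \cite{Sagnol}. The D-optimal design is dual to the smallest centered ellipsoid containing the columns, and is supported on columns that touch it \cite{KW,John}. All three problems select a subset of the columns.

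\paragraph{Objectives.}
For a random matrix $\mA$ we address the following questions:
\begin{enumerate}
\item How fat must $\mA$ be before any row of the inverse vanishes?
\item How many rows survive beyond that point, and which ones?
\item What is gained and what is lost in comparison with the MPP?
\end{enumerate}

\subsection{Prior Art}

For the \emph{entrywise} $\ell^1$ norm the count is algebraic: the minimizer generically has exactly $m^2$ nonzero entries \cite{DG2}. No such identity is available for rows. Ponte, Fampa, Lee and Xu \cite{PFLX} develop algorithms for $\row$ minimization as a route to row-sparse generalized inverses. Fampa and Lee \cite{FL} give guarantees for inverses with a prescribed small number of rows. These works do not determine how many rows the exact minimizer has.

The classical bounds come from rank and from Carath\'eodory's theorem: an optimal design needs at least $m$ points, and some optimal design has at most $m(m+1)/2$ \cite{Puk}. Gruber \cite{Gruber} shows that a symmetric convex body which is typical in the sense of Baire has $m(m+1)/2$ pairs of contact points. On the other hand, every body can be approximated by one with $O(m)$ contact points \cite{Sri}. We know of no earlier result that locates the order of magnitude, between $m$ and $m^2$, for random points in high dimension.

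The closest probabilistic work is on ellipsoid fitting, which asks whether \emph{some} centered ellipsoid passes through $n$ Gaussian points \cite{SPW}. There the threshold has order $m^2$ \cite{BMMP,HKPX,TW}. We will see that the ellipsoid of least volume stops passing through all the points much earlier. Another relative is the threshold at which every sample is a support vector of a linear classifier \cite{ASH}.

Several of our tools are borrowed. Near-orthogonality of the centered rank-one matrices built from the columns is central to \cite{BMMP}, and we prove it by the decoupling argument of \cite[Theorem 5.62]{Ver}. Combining a contraction with leave-one-out copies to control individual coordinates follows Zhong and Boumal \cite{ZB}. Section~\ref{sec:low} is modeled on the analysis of Tyler's estimator by Zhang, Cheng and Singer \cite{ZCS}.

\subsection{Our Contributions and Paper Outline}

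Section~\ref{sec:defs} fixes notation and recalls the optimality conditions. Section~\ref{sec:count} states our main results: the number of nonzero rows, the threshold for the first zero row, and a comparison with the MPP.

In Section~\ref{sec:water} we prove the underlying structural theorem. For given column lengths and random directions, the optimal weights are uniformly close to those obtained by water-filling on the squared lengths. That argument needs $n/m$ to grow, so Section~\ref{sec:low} treats smaller $n$ separately. The remaining proofs are in the appendix.

\subsection{Summary of the Regimes}

Table~\ref{tab} lists the results for Gaussian matrices. The exponent $3/2$ has a short explanation. Suitably normalized, the optimal weights sum to $m$, and their role is to compensate for differences between squared column lengths. These differences have relative size $m^{-1/2}$. Each weight is therefore of order $m^{-1/2}$, and about $m^{3/2}$ weights are needed.

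\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
& Nonzero rows & Contact points & Result\\
\midrule
All $n$, up to $n\sim$ & $\sqrt{2/3}\,m^{3/2}/\sqrt{\log m}$ & $m^{3/2}/\sqrt{6\log m}$ & Thm~\ref{thm:first}\\
$n\sim c\,m^{3/2}$ & $n\bar\Phi(t)$, \ $\E(g-t)_+=\sqrt2/c$ & $n\bar\Phi(t)$, \ $\E(g-t)_+=1/(\sqrt2c)$ & Thm~\ref{thm:count}\\
$n\gg m^{3/2}$ & $2m^{3/2}\sqrt{\log(n/m^{3/2})}$ & $m^{3/2}\sqrt{\log(n/m^{3/2})}$ & Thm~\ref{thm:count}\\
\bottomrule
\end{tabular}
\caption{Asymptotics for Gaussian $\mA$ and $(1+\varepsilon)m\le n\le\exp(m^{1-\varepsilon})$. Here $g$ is standard normal and $\bar\Phi(t)=\Prob(g>t)$.}
\label{tab}
\end{table}

\section{Definitions and Known Results}
\label{sec:defs}

All matrices are real, and $\va_1,\dots,\va_n$ are the columns of $\mA$. A norm without subscript is the Euclidean or operator norm, and spaces of matrices carry the Frobenius inner product. We write $x_\pm=\max(\pm x,0)$ and $[n]=\{1,\dots,n\}$.

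Limits are taken as $m\to\infty$ with $n=n(m)$, and ``w.h.p.'' means with probability tending to one. For random quantities, $U\sim V$ means that $U/V\to1$ in probability. We write $U\prec V$ if $U\le m^{o(1)}V$, where the $o(1)$ is deterministic and uniform in all indices. Constants $c,C>0$ do not depend on $m$ or $n$ and may change from line to line.

\subsection{Three Problems and Their Certificates}

We study the following problems. Each comes with a number $\alpha$, and the first two with a matrix $\mC$, defined up to a positive factor.
\begin{itemize}
\item[(P)] Minimize $\norm{\mX\mA}_{\row}$ subject to $\mA\mX=\mI$. Here $\alpha=2$ and $\mC\propto\mA\mA^\T$.
\item[(G)] Minimize $\norm{\mX}_{\row}$ subject to $\mA\mX=\mI$. Here $\alpha=2$ and $\mC\propto\mI$.
\item[(L)] Minimize the volume of a centered ellipsoid containing all $\va_i$. Here $\alpha=1$.
\end{itemize}

\begin{definition}[Active set]
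In (P) and (G), $\cS$ is the set of indices of the nonzero rows of the minimizer. In (L), it is the set of $i$ for which $\va_i$ lies on the boundary of the optimal ellipsoid.
\end{definition}

Our statements about $\cS$ include the claim that the minimizer is unique w.h.p. They rest on the standard equivalence theorem of optimal design, in the following form.

\begin{lemma}\label{lem:kkt}
Let $\vw\ge0$ be such that $\mM=\sum_iw_i\va_i\va_i^\T$ is invertible. Put $\mQ=\mM^{-1}\mC\mM^{-1}$ in (P) and (G), and $\mQ=\mM^{-1}$ in (L). Suppose that for some $\lambda$,
\begin{equation}\label{eq:kkt}
\va_i^\T\mQ\va_i\le\lambda\quad\text{for all $i$, with equality whenever $w_i>0$.}
\end{equation}
Suppose also that the matrices $\va_i\va_i^\T$ for which equality holds are linearly independent. Then the unique solution of (P) or (G) is $\mX=\diag(\vw)\mA^\T\mM^{-1}$, and that of (L) is $\{\vz:\vz^\T\mQ\vz\le\lambda\}$.
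\end{lemma}

\begin{proof}
Let $\vx_i^\T$ be the rows of a right inverse, so that $\sum_i\va_i\vx_i^\T=\mI$. Then
\[
\tr(\mC\mM^{-1})=\sum_i\vx_i^\T\mC\mM^{-1}\va_i\le\sqrt\lambda\sum_i\norm{\mC^{1/2}\vx_i},
\]
and the last sum is proportional to the objective. Equality holds exactly when $\vx_i=w_i'\mM^{-1}\va_i$, with $\vw'\ge0$ supported where \eqref{eq:kkt} is tight. Feasibility then reads $\sum_iw_i'\va_i\va_i^\T=\mM$, which means $\vw'=\vw$.

In (L) we have $\lambda\sum_iw_i=\tr(\mQ\mM)=m$. A positive definite $\mB$ with all $\va_i^\T\mB\va_i\le1$ thus has $\tr(\mB\mM)\le m/\lambda$. Hence $\det(\mB\mM)\le\lambda^{-m}$, with equality only for $\mB=\mQ/\lambda$.
\end{proof}

\subsection{Random Matrices}

\begin{definition}[Admissible matrix]
$\mA$ is admissible if its entries are iid with a fixed symmetric law of unit variance that is either Gaussian or bounded. We put $\sigma^2=\E a_{11}^4-1$.
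\end{definition}

Thus $\sigma=\sqrt2$ for Gaussian entries, and $\sigma=0$ only for random signs. We use four known results. In the first three $\mA$ is admissible.

\begin{enumerate}[label=(K\arabic*)]
\item \emph{Hanson--Wright} \cite{RV13}. For fixed $\mB$ and $s>0$, $\Prob(|\va_1^\T\mB\va_1-\tr\mB|>s\norm{\mB}_F)\le2e^{-cs}$.
\item \emph{Extreme singular values} \cite{RV09,Ver}. If $n\ge(1+\varepsilon)m$, the eigenvalues of $\mA\mA^\T/n$ lie in $[c,C]$ except with probability $Ce^{-cn}$. If $n/m\to\infty$, then $\norm{\mA\mA^\T/n-\mI}\to0$ in probability.
\item \emph{Cram\'er's theorem} \cite[Chapter VIII]{Pet}. Let $\sigma>0$ and $\xi_i=(\norm{\va_i}^2-m)/(\sigma\sqrt m)$. There is a function $\Lambda$, analytic near zero, such that uniformly for $0\le t\le o(\sqrt m)$,
\[
\Prob(\xi_1>t)=(1+o(1))\Psi(t),\qquad \Psi(t)=\bar\Phi(t)\exp\big(t^3m^{-1/2}\Lambda(t/\sqrt m)\big).
\]
The same holds for $-\xi_1$, with another $\Lambda$.
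\item \emph{Sums of independent symmetric $d\times d$ matrices} \cite{Tr12,Tr16}. If the $\mY_i$ are centered, $\norm{\mY_i}\le R$ and $V=\norm{\sum_i\E\mY_i^2}$, then $\norm{\sum_i\mY_i}\le C(\sqrt V+R)\log(2d)$ with probability at least $1-2/d$. If instead they are positive semidefinite, then
\[
\E\norm{\textstyle\sum_i\mY_i}\le2\norm{\textstyle\sum_i\E\mY_i}+C\log(2d)\,\E\max_i\norm{\mY_i}.
\]
\end{enumerate}

\section{The Number of Nonzero Rows}
\label{sec:count}

In this section $\mA$ is admissible, $\varepsilon>0$ is fixed, and $(1+\varepsilon)m\le n\le\exp(m^{1-\varepsilon})$. The theorems hold for each of (P), (G) and (L). When $\sigma>0$ the natural unit for $n$ is
\[
b=\frac{\alpha\,m^{3/2}}{\sigma}.
\]

\begin{theorem}\label{thm:count}
Let $\sigma>0$, and let $t\in\R$ solve $n\,\E(g-t)_+=b$ with $g$ standard normal. Then
\[
|\cS|\sim n\,\bar\Phi(t).
\]
In particular, $|\cS|\sim n$ if $n/m^{3/2}\to0$, and $|\cS|\sim b\sqrt{2\log(n/m^{3/2})}$ if $n/m^{3/2}\to\infty$.
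\end{theorem}

The next theorem locates the very first zero row.

\begin{theorem}\label{thm:first}
If $\sigma>0$, put $n_*=b/\sqrt{3\log m}$. The following statements hold.
\begin{enumerate}
\item If $n\le(1-\varepsilon)n_*$, then $\cS=[n]$ w.h.p. If $n\ge(1+\varepsilon)n_*$, then $\cS\ne[n]$ w.h.p.
\item If $n\bar\Phi(b/n)\to\nu\in(0,\infty)$, then $n-|\cS|$ converges in law to a Poisson variable of mean $\nu$.
\item If $\sigma=0$ and $n\le m^{2-\varepsilon}$, then $\cS=[n]$ w.h.p.
\end{enumerate}
\end{theorem}

\begin{remark}
The row sparsity anticipated in \cite{DG1} is thus entirely absent when $n/m$ tends to a constant larger than one. The exponent $2$ in part 3 is optimal, since for $n>m(m+1)/2$ some minimizer always has a zero row.
\end{remark}

Dropping rows turns out to buy little, and it has a price in noise amplification.

\begin{corollary}\label{cor:price}
Let $\sigma>0$ and $n\ge m^{1.1}$. Let $\mX$ solve (P) or (G), and let $t$ be as in Theorem~\ref{thm:count}. Then
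\[
\norm{\mX\mA}_{\row}\sim\norm{\mA^\dagger\mA}_{\row}\sim\sqrt{mn},
\qquad
\frac{\norm{\mX}_F^2}{\norm{\mA^\dagger}_F^2}\sim\frac{\E(g-t)_+^2}{(\E(g-t)_+)^2}.
\]
For $n/m^{3/2}\to\infty$ the last ratio is asymptotic to $2n/|\cS|$.
\end{corollary}

\begin{example}
For a Gaussian matrix, $t=0$ corresponds to $n=2\sqrt\pi\,m^{3/2}$. At this size, asymptotically, half of the rows of $\mathsf{pginv}_{\row}(\mA)$ are zero, and its squared Frobenius norm is $\pi$ times that of the MPP.
\end{example}

These results are deduced in Appendix~\ref{app:count} from the next two sections.

\section{The Rows That Survive}
\label{sec:water}

We now fix the lengths of the columns and keep their directions random.

\subsection{Well Spread Directions}

\begin{definition}
A random unit vector $\vo\in\R^m$ is \emph{well spread} if $\mZ=\vo\vo^\T-\mI/m$ has mean zero and, for every symmetric $\mB$ and $s>0$,
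\begin{equation}\label{eq:spread}
\Prob\big(|\ip{\mZ,\mB}|>s\norm{\mB}_F/m\big)\le2e^{-cs}.
\end{equation}
\end{definition}

The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:examples}
A uniform point on the sphere is well spread. So is a uniformly random signed permutation of a fixed unit vector whose entries are at most $C/\sqrt m$ in absolute value.
\end{lemma}

\begin{lemma}\label{lem:dir}
Let $\vo_1,\dots,\vo_n$ be independent and well spread with a common constant, and put $\mZ_i=\vo_i\vo_i^\T-\mI/m$. Fix $J\subset[n]$ with $|J|\le m^2$, and define $\cD\vu=\sum_{j\in J}u_j\mZ_j$ for $\vu\in\R^J$.
\begin{enumerate}[label=(\roman*)]
\item $\E\norm{\cD^*\cD-\mI}\le Cm^{-1}|J|^{1/2}\log^{3/2}m$.
\item W.h.p., $\norm{\sum_{j\in J}u_j\vo_j\vo_j^\T}\le C(\norm{\vu}_\infty+m^{-1}\norm{\vu}_1\log m)$ for all $\vu\in\R^J$.
\item For fixed $\vu\in\R^n$ we have $\E\norm{\sum_iu_i\mZ_i}_F^2\le\norm{\vu}^2$, and w.h.p.
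\[
\norm{\textstyle\sum_iu_i\mZ_i}\le C(m^{-1/2}\norm{\vu}+\norm{\vu}_\infty)\log m.
\]
\end{enumerate}
\end{lemma}

\subsection{The Water-Filling Rule}

Define the \emph{water level} $\rho>0$ and the \emph{excesses} $y_i$ by
\begin{equation}\label{eq:level}
\sum_{i=1}^n(\norm{\va_i}^2-\rho)_+=\alpha m\rho,\qquad y_i=\frac1\alpha\Big(\frac{\norm{\va_i}^2}{\rho}-1\Big).
\end{equation}
Then $\sum_i(y_i)_+=m$. Let $N$ be the number of positive excesses, and let $\theta=m/N$ be their average.

\begin{theorem}\label{thm:water}
Let $\va_i=\norm{\va_i}\vo_i$, with deterministic nonzero lengths and directions as in Lemma~\ref{lem:dir}. Suppose that for a fixed $\varepsilon>0$,
\begin{equation}\label{eq:hyp}
m^{1+\varepsilon}\le N\le m^{2-\varepsilon},\qquad\max_iy_i\prec\theta,\qquad\sum_{i=1}^ne^{-5(y_i)_-/\theta}\prec N.
\end{equation}
Then for each of (P), (G) and (L) there are w.h.p. weights $\vw$ as in Lemma~\ref{lem:kkt} such that $\norm{\mM-\mI}=o(1)$,
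\[
\max_i\big|w_i\norm{\va_i}^2-(y_i)_+\big|\le\theta m^{-\varepsilon/4},
\]
and
\[
\{i:y_i>\theta m^{-\varepsilon/4}\}\subset\cS\subset\{i:y_i\ge-\theta m^{-\varepsilon/4}\}.
\]
\end{theorem}

\begin{remark}
Up to a thin band around the water level, the inverse keeps exactly the longest columns. If all lengths are equal, then $y_i=\theta=m/n$. Normalizing the columns of a Gaussian matrix therefore leaves no zero row for $m^{1+\varepsilon}\le n\le m^{2-\varepsilon}$.
\end{remark}

\begin{proof}
We write \eqref{eq:kkt} as a fixed point equation on a set $J$ of candidate columns, after truncating its nonlinear part. We then bound every coordinate of the fixed point, show that the truncation has no effect, and check the columns outside $J$.

\medskip\noindent\emph{Setup.}
Rescale $\mA$ so that $\rho=1$, and put $r_i=\norm{\va_i}$, so $r_i^2=1+\alpha y_i\le2$. Let
\[
\eta=m^{-\varepsilon/2},\qquad\delta=m^{-\varepsilon/3},\qquad J=\{j:y_j\ge-\theta\log\log m\}.
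\]
By \eqref{eq:hyp} we have $\sqrt\theta\le\eta$, $\sqrt N/m\le\eta$, $|J|\prec N$, and $|y_j|\prec\theta$ for $j\in J$. Below, $\vy$ is the vector $(y_j)_{j\in J}$.

Let $\bar\gamma=m/\sum_ir_i^2$ in (P), and $\bar\gamma=0$ in (G) and (L). Put $\gamma_i=\bar\gamma r_i^2$ and $\mGamma=\sum_{i=1}^n\gamma_i\mZ_i$. In (P) and (G) we may then take $\mC=\mI+\mGamma$. Since $N$ of the $r_i$ exceed one, $\bar\gamma\le\theta$. Hence $\gamma_i\le2\theta$ and $\sum_i\gamma_i^2\le2m\theta$.

We look for $v_j=w_jr_j^2$ in the simplex $\{\vv\in\R^J:\vv\ge0,\ \sum_jv_j=m\}$, on which $\mM=\mI+\cD\vv$. The proposed approximation $\vv^0=\vy_+$ lies in this simplex, and $\norm{\vv^0}^2\prec m\theta$.

Let $\mGamma'=\sum_{i\notin J}\gamma_i\mZ_i$. By independence and \eqref{eq:spread}, $\E\norm{\cD^*\mGamma'}^2\le C|J|m^{-2}\sum_i\gamma_i^2$. Lemma~\ref{lem:dir} and Markov's inequality therefore show that w.h.p.
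\begin{equation}\label{eq:good}
\begin{gathered}
\norm{\cD^*\cD-\mI}\prec\eta,\qquad\norm{\cD\vv^0}+\norm{\mGamma}\prec\eta,\\
\norm{\mGamma}_F+\norm{\mGamma'}_F\prec\sqrt{m\theta},\qquad\norm{\cD^*\mGamma'}\prec\eta\sqrt{m\theta}.
\end{gathered}
\end{equation}
We work on this event, intersected with that of Lemma~\ref{lem:dir}(ii).

\medskip\noindent\emph{Step 1: a contraction.}
When $\mM=\mI+\mDelta$, the matrix $\mQ$ of Lemma~\ref{lem:kkt} equals $\mI-\alpha\mDelta+\mGamma+R_0(\mDelta,\mGamma)$. Here $R_0$ is a power series whose terms have degree at least two. On the convex set $\norm{\mDelta},\norm{\mGamma}\le\delta$ it has operator norm at most $C\delta^2$, and it is $C\delta$-Lipschitz in the Frobenius norm.

Let $R$ be $R_0$ applied after truncating the eigenvalues of both arguments to $[-\delta,\delta]$. This truncation is the Frobenius projection onto a convex set, so $R$ satisfies the same two bounds everywhere. For $\vu\in\R^J$ put
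\[
\mQ(\vu)=\mI-\alpha\cD\vu+\mGamma+R(\cD\vu,\mGamma).
\]
Define a linear map $\cF$ from symmetric matrices to $\R^J$ by
\begin{equation}\label{eq:F}
(\cF\mB)_j=\va_j^\T\mB\va_j-\frac{\tr\mB}m=r_j^2\ip{\mZ_j,\mB}+\alpha y_j\frac{\tr\mB}m.
\end{equation}
Then $\cF\mI=\alpha\vy$. Since $|\tr\mB|\le\sqrt m\norm{\mB}_F$, we have $\norm{\cF-\cD^*}\prec\theta+\theta\sqrt{N/m}\prec\eta$. Consequently
\begin{equation}\label{eq:FD}
\norm{\cF}\le2,\qquad\norm{\cF\cD-\mI}\prec\eta.
\end{equation}
It follows that the map
\[
E(\vu)=\vu+\alpha^{-1}\big[\cF(\mQ(\vu)-\mI)-\bar\gamma\one\big]
\]
is $C\delta$-Lipschitz.

Let $\Pi$ be the Euclidean projection onto the simplex. It has the form $\Pi(\vz)=(\vz-\tau(\vz)\one)_+$. The scalar $\tau(\vz)$ is nondecreasing in $\vz$ and commutes with adding a constant, so it is $1$-Lipschitz for $\norm{\cdot}_\infty$. Also $\tau(\vy)=0$.

The contraction $\vu\mapsto\Pi(\vy+E(\vu))$ has a unique fixed point $\vv$. Write $\mQ=\mQ(\vv)$, $q=\tr\mQ/m=1+O(\delta^2)$ and $e=\norm{E(\vv)}_\infty$. For some $|\tau|\le e$ and all $j\in J$,
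\begin{equation}\label{eq:fix}
\begin{gathered}
v_j=\big(y_j+E_j(\vv)-\tau\big)_+,\\
y_j+E_j(\vv)-\tau=v_j+\alpha^{-1}(\va_j^\T\mQ\va_j-\lambda),\qquad\lambda=q+\bar\gamma+\alpha\tau.
\end{gathered}
\end{equation}
Thus \eqref{eq:kkt} holds on $J$ for this $\mQ$, with equality exactly when $y_j+E_j(\vv)-\tau\ge0$.

\medskip\noindent\emph{Step 2: a Euclidean bound.}
With $\bm\gamma=(\gamma_j)_{j\in J}$ we have $\mGamma=\cD\bm\gamma+\mGamma'$, so
\[
\alpha E(\vv^0)=(\cF\cD-\mI)(\bm\gamma-\alpha\vv^0)+(\bm\gamma-\bar\gamma\one)+\cF\mGamma'+\cF R(\cD\vv^0,\mGamma).
\]
Each of the four terms has norm $\prec\eta\sqrt{m\theta}$. For the first and third this follows from \eqref{eq:good}, \eqref{eq:FD} and $\norm{\cF-\cD^*}\prec\eta$. The second equals $\alpha\bar\gamma\vy$. In the fourth no truncation occurs, and
\[
\norm{R_0(\mDelta,\mGamma)}_F\le C(\norm{\mDelta}+\norm{\mGamma})(\norm{\mDelta}_F+\norm{\mGamma}_F).
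\]
Since $\vv^0=\Pi(\vy)$, the contraction property gives
\begin{equation}\label{eq:l2}
\norm{\vv-\vv^0}+\norm{E(\vv)}\prec\eta\sqrt{m\theta},\qquad\norm{\mQ-\mI}_F\prec\sqrt{m\theta}.
\end{equation}

\medskip\noindent\emph{Step 3: leaving out one direction.}
Fix $i\in[n]$. If $i\notin J$, we use the convention $v_i=E_i(\vv)=0$. Define $\mQ^{(i)}(\vu)$ like $\mQ(\vu)$, but with $\mZ_i$ replaced by zero in both $\cD$ and $\mGamma$. Define $E^{(i)}$ like $E$, using $\mQ^{(i)}$, except that its $i$th coordinate is set to zero if $i\in J$.

The map $E^{(i)}$ does not involve $\vo_i$. Whenever it is $\frac12$-Lipschitz, let $\vv^{(i)}$ be the fixed point of $\Pi(\vy+E^{(i)}(\cdot))$, and put $\mQ_i=\mQ^{(i)}(\vv^{(i)})$. Otherwise put $\mQ_i=\mI$. Thus $\mQ_i$ is independent of $\vo_i$. On our event every $E^{(i)}$ is $C\delta$-Lipschitz, by \eqref{eq:FD} restricted to the coordinates in $J\setminus\{i\}$.

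We have $\norm{\mQ(\vv)-\mQ^{(i)}(\vv)}_F\le C(v_i+\gamma_i)$. Comparing the two fixed point equations gives
\[
\norm{\vv-\vv^{(i)}}\le2\norm{E(\vv)-E^{(i)}(\vv)}\le C(v_i+\gamma_i+|E_i(\vv)|).
\]
Let $\tilde\vv^{(i)}$ be $\vv^{(i)}$ with its $i$th coordinate, if it has one, set to zero. Put $d_i=\norm{\vv-\tilde\vv^{(i)}}+\gamma_i$. Then $\norm{\mQ-\mQ_i}_F\le Cd_i$. Since $v_i\le|y_i|+2e$ for $i\in J$,
\begin{equation}\label{eq:d}
d_i\prec\theta+e\quad(i\in J),\qquad d_i\le C\theta\quad(i\notin J).
\end{equation}
Together with \eqref{eq:l2}, this gives $\norm{\mQ_i-\mI}_F\prec\sqrt{m\theta}$ for all $i$.

Now apply \eqref{eq:spread} conditionally on the other directions, with $\mB=\mQ_i-\mI$ and $cs=3\log m+5(y_i)_-/\theta$. By \eqref{eq:hyp}, the failure probabilities have sum $\prec Nm^{-3}$. Since $\mZ_i$ is traceless and $(m\theta)^{-1/2}\le\eta$, w.h.p.
\begin{equation}\label{eq:field}
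|\ip{\mZ_i,\mQ_i}|\prec\eta\,\big(\theta+(y_i)_-\big)\qquad\text{for all }i\in[n].
\end{equation}

\medskip\noindent\emph{Step 4: a uniform bound.}
Let $i\in J$, and let $\mathbf e_i$ be the $i$th coordinate vector. Up to an error of Frobenius norm $C\delta d_i$, the difference $\mQ-\mQ_i$ equals
\[
\cD\big(-\alpha(\vv-\tilde\vv^{(i)})+\gamma_i\mathbf e_i\big).
\]
By \eqref{eq:FD}, therefore, $(\cF(\mQ-\mQ_i))_i=-\alpha v_i+\gamma_i+O(\delta d_i)$. The term $-\alpha v_i$ cancels in the definition of $E$. Using \eqref{eq:F} and $\tr(\mQ_i-\mI)/m=O(\delta^2)$, we obtain
\[
\alpha E_i(\vv)=r_i^2\ip{\mZ_i,\mQ_i}+(\gamma_i-\bar\gamma)+O(\delta^2|y_i|)+O(\delta d_i).
\]
Here $|\gamma_i-\bar\gamma|=\alpha\bar\gamma|y_i|\prec\theta^2$. By \eqref{eq:d} and \eqref{eq:field} we get $e\prec\delta(\theta+e)$, and so
\begin{equation}\label{eq:sup}
e\prec\delta\theta,\qquad\norm{\vv-\vv^0}_\infty\le2e\le\theta m^{-\varepsilon/4}.
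\end{equation}

\medskip\noindent\emph{Step 5: the certificate.}
By \eqref{eq:l2}, $\norm{\vv-\vv^0}_1\prec\sqrt N\,\eta\sqrt{m\theta}=\eta m$. The entries of $\vv-\vv^0$ sum to zero, so Lemma~\ref{lem:dir}(ii) and \eqref{eq:sup} give $\norm{\cD(\vv-\vv^0)}\prec\eta$. Hence $\norm{\cD\vv}\prec\eta$, and no truncation occurs at $\vv$. So $\mQ$ is the matrix of Lemma~\ref{lem:kkt} for the weights $w_j=v_j/r_j^2$, extended by zero outside $J$.

If $i\notin J$, then $y_i<0$ and $\theta=o(|y_i|)$. By \eqref{eq:d} and \eqref{eq:field}, $\ip{\mZ_i,\mQ}=o(|y_i|)$ uniformly in $i$. Therefore
\[
\va_i^\T\mQ\va_i-q=\alpha qy_i+r_i^2\ip{\mZ_i,\mQ}\le-|y_i|/2<-\alpha e\le\lambda-q.
\]
Thus \eqref{eq:kkt} holds for all $i$, and strictly outside $J$. The matrices $\va_j\va_j^\T$ with $j\in J$ are linearly independent because $\cD$ is injective. Lemma~\ref{lem:kkt} applies, and \eqref{eq:fix} and \eqref{eq:sup} give the stated description of $\cS$.
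\end{proof}

\section{Matrices That Are Only Moderately Fat}
\label{sec:low}

When $n/m$ stays bounded, $\mM$ is no longer close to a multiple of the identity. In this range it is better to perturb around the MPP, which corresponds to equal weights.

\begin{proposition}\label{prop:low}
Let $\mA$ be admissible and $(1+\varepsilon)m\le n\le m^{1.1}$. Then $\cS=[n]$ w.h.p. in each of (P), (G) and (L).
\end{proposition}

\begin{proof}
Put $\beta=m/n$, $\zeta=m^{-1/2}\log m$, $\mS=\mA\mA^\T$ and $\mS_j=\mS-\va_j\va_j^\T$. By (K1) and (K2), w.h.p. the eigenvalues of $\mS$ and of all $\mS_j$ lie in $[cn,Cn]$, and $m/2\le\norm{\va_j}^2\le2m$ for all $j$.

Apply (K1) conditionally on $\mS_j$ and the other columns, and use $|\tr\mS_j^{-k}-\tr\mS^{-k}|\le Cn^{-k}$, which follows from interlacing. W.h.p., for $k=1,2$ and all $j\ne l$,
\[
n^{k-1}\big(\va_j^\T\mS_j^{-k}\va_j-\tr\mS^{-k}\big)=O(\beta\zeta),\qquad n^{k-1}\va_j^\T\mS_j^{-k}\va_l=O(\beta\zeta).
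\]
Substitute $\mS^{-1}=\mS_j^{-1}-\mS_j^{-1}\va_j\va_j^\T\mS_j^{-1}/(1+\va_j^\T\mS_j^{-1}\va_j)$. We find that each of the matrices $\mP=\mA^\T\mS^{-1}\mA$ and $n\mA^\T\mS^{-2}\mA$ has the form $h\mI$ plus a matrix with entries $O(\beta\zeta)$, for some $h=O(\beta)$.

Let $\mB=n\mS^{-1}$ in (G), and $\mB=\mI$ in (P) and (L). Put $\vu_j=\mS^{-1/2}\va_j$ and $\mH=(\vu_j^\T\mB\vu_l)_{jl}$. Then $\mH$ is one of the two matrices above; let $h$ be its scalar.

For weights $w_j=1+z_j$ with $\norm{\vz}_\infty\le\frac12$, we have $\mM=\mS^{1/2}(\mI+\mDelta)\mS^{1/2}$, where $\mDelta=\sum_jz_j\vu_j\vu_j^\T$. Since $\sum_j\vu_j\vu_j^\T=\mI$, we have $\norm{\mDelta}\le\norm{\vz}_\infty$. Taking $\mC=\mS$ in (P) and $\mC=n\mI$ in (G), expansion gives in all three problems
\[
\va_j^\T\mQ\va_j=h_{jj}-\alpha(\mG\vz)_j+f_j(\vz),\qquad|f_j(\vz)|\le C\beta\norm{\vz}_\infty^2,
\]
where $\mG$ is the entrywise product of $\mP$ and $\mH$.

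By Lemmas~\ref{lem:examples} and \ref{lem:dir}(i), with the conditioning described at the start of Appendix~\ref{app:count}, w.h.p. $\norm{\sum_jz_j\va_j\va_j^\T}_F\ge cm\norm{\vz}$ for all $\vz$. Hence
\[
\vz^\T\mG\vz=\tr(\mDelta\mB\mDelta)\ge c\norm{\mDelta}_F^2\ge c\beta^2\norm{\vz}^2.
\]
Split $\mG=\mG_0+\mO$ into its diagonal and off-diagonal parts. The rows of $\mO$ have Euclidean norm at most $C\beta^2\zeta^2\sqrt n$. The identity $\mG^{-1}=\mG_0^{-1}(\mI-\mO\mG^{-1})$ then yields
\[
\norm{\mG^{-1}}_{\ell^\infty\to\ell^\infty}\le C\beta^{-2}(1+n\zeta^2)\le C\beta^{-3}\log^2m.
\]
Consider the continuous map $\vz\mapsto\alpha^{-1}\mG^{-1}\big(h_{jj}-h+f_j(\vz)\big)_j$. On the cube $\norm{\vz}_\infty\le\sqrt\zeta$, its values have sup norm at most $C\beta^{-2}\zeta\log^2m$. This is $o(\sqrt\zeta)$ because $\beta^{-2}\le m^{0.2}$. By Brouwer's theorem the map has a fixed point in the cube. There all weights are positive and $\va_j^\T\mQ\va_j=h$ for all $j$, so Lemma~\ref{lem:kkt} applies.
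\end{proof}

\section{Conclusion}

For Gaussian matrices, the average-case poor man's inverse becomes row-sparse only when $n$ approaches $m^{3/2}$, and it keeps $m^{3/2+o(1)}$ rows for every larger polynomial $n$. The selection is governed by the fluctuations of the column lengths, which is why sign matrices and normalized dictionaries behave differently.

Our method needs the candidate matrices $\mZ_j$ to be nearly orthogonal, so it stops short of active sets of size proportional to $m^2$. We have not determined $|\cS|$ for Gaussian matrices with $\log n$ of order $m$, nor the precise threshold for sign matrices. The corresponding question for the worst-case inverse $\mathsf{pginv}_{\ell^1\to\ell^1}(\mA)$ is also open.

\appendix
\section{Proofs of Formal Statements}

\subsection{Proofs of Lemmas~\ref{lem:examples} and \ref{lem:dir}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
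In both cases $\E\mZ=\mathbf 0$ by symmetry. Since $\norm{\mZ}_F\le1$, only $s\le m$ matters in \eqref{eq:spread}. For the sphere, write $\vo=\mathbf g/\norm{\mathbf g}$ with $\mathbf g$ Gaussian. Apply (K1) to the traceless part of $\mB$, and use $\Prob(\norm{\mathbf g}^2<m/2)\le e^{-cm}$.

For a signed permutation $\omega_k=\pm z_{\pi(k)}$, condition on $\pi$. The off-diagonal part of $\ip{\mZ,\mB}$ is a quadratic form in independent signs, with Frobenius norm at most $C\norm{\mB}_F/m$, so (K1) applies. The diagonal part is the centered sum $\sum_kb_{kk}(z_{\pi(k)}^2-1/m)$. Order the indices so that $|b_{kk}|$ is nonincreasing, and reveal $\pi(1),\pi(2),\dots$ in turn. Exchanging $\pi(k)$ with a later value changes the sum by at most $C|b_{kk}|/m$, so this also bounds the $k$th martingale increment. Azuma's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dir}]
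(i) The diagonal entries of $\cD^*\cD$ equal $1-1/m$. Let $\mO$ be its off-diagonal part and $a=\E\norm{\mO}$. Averaging over all subsets $K\subset J$ gives $a\le4\max_K\E\norm{\mO_K}$, where $\mO_K$ is the block with rows in $K$ and columns in $J\setminus K$.

Condition on the directions in $J\setminus K$. The rows of $\mO_K$ are then independent. By \eqref{eq:spread}, their second moment matrices have norm at most $Cm^{-2}\norm{\cD_{J\setminus K}}^2$, where $\cD_{J\setminus K}$ is the restriction of $\cD$. Also by \eqref{eq:spread}, $\E\max_{j\ne k}\ip{\mZ_j,\mZ_k}^2\le Cm^{-2}\log^2m$. Apply the second part of (K4) to $\mO_K^\T\mO_K$, and use $\E\norm{\cD}^2\le1+a$. This gives
\[
a^2\le C|J|m^{-2}(a+\log^3m),
\]
which implies (i) because $|J|\le m^2$.

(ii) For a unit vector $\vz$, \eqref{eq:spread} with $\mB=\vz\vz^\T$ gives $\E\exp(cm\ip{\vo_j,\vz}^2)\le2$. Hence for $K\subset J$,
\[
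\Prob\Big(m\sum_{j\in K}\ip{\vo_j,\vz}^2>s\Big)\le2^{|K|}e^{-cs}.
\]
Take a union bound over a $\frac14$-net of the sphere with at most $9^m$ points, and over the at most $m^{2k}$ sets of each size $k$. W.h.p., $\norm{\sum_{j\in K}\vo_j\vo_j^\T}\le C(1+m^{-1}|K|\log m)$ for all $K$. Apply this to $K=\{j:|u_j|>s\}$ and integrate over $0\le s\le\norm{\vu}_\infty$.

(iii) The $\mZ_i$ are independent and centered, with $\norm{\mZ_i}_F\le1$ and $\E\mZ_i^2=m^{-1}(1-1/m)\mI$. This gives the first claim, and the second follows from (K4).
\end{proof}

\subsection{Proofs of the Results of Section~\ref{sec:count}}
\label{app:count}

For Gaussian entries we condition on the column lengths. For bounded entries we condition on the multiset of absolute values in each column. Since $\log n=o(m)$, (K1) shows that w.h.p. $\norm{\va_i}^2=(1+o(1))m$ uniformly in $i$. By Lemma~\ref{lem:examples}, the directions are then conditionally independent and well spread. It remains to study the lengths.

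Proposition~\ref{prop:low} settles both theorems for $n\le m^{1.1}$, so assume $n\ge m^{1.1}$. If $\sigma=0$, then $N=n$ and all $y_i$ equal $\theta$, and Theorem~\ref{thm:water} gives part 3 of Theorem~\ref{thm:first}. From now on $\sigma>0$.

Write $\rho=m+\sigma\sqrt m\,\hat t$. In terms of the variables $\xi_i$ of (K3), equation \eqref{eq:level} becomes
\begin{equation}\label{eq:that}
\sum_i(\xi_i-\hat t)_+=b\,(1+\sigma\hat t/\sqrt m),\qquad\frac{y_i}\theta=\frac{\xi_i-\hat t}{\mu},\qquad\mu=\frac1N\sum_i(\xi_i-\hat t)_+.
\end{equation}
The left side of the first equation is nonincreasing in $\hat t$, and the right side is increasing. Once \eqref{eq:hyp} is verified, Theorem~\ref{thm:water} gives a constant $\kappa>0$ such that w.h.p.
\begin{equation}\label{eq:sandwich}
\{i:\xi_i>\hat t+m^{-\kappa}\mu\}\subset\cS\subset\{i:\xi_i\ge\hat t-m^{-\kappa}\mu\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
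Passing to subsequences, we may assume that $n/b$ has a limit in $[0,\infty]$.

\medskip\noindent\emph{Case $n/b\to0$.}
Put $T=b/n\to\infty$, and note that $T=o(\sqrt m)$. For $s\le0$ we have $|(\xi_i-s)_++s|\le|\xi_i|$, and $n^{-1}\sum_i|\xi_i|$ is bounded in probability. So \eqref{eq:that} gives $\hat t\sim-T$, whence $N\sim n$ and $\mu\sim T$. By (K3), $\max_i\xi_i\le C\sqrt{\log m}$ w.h.p., and the last sum in \eqref{eq:hyp} is at most $n$. Thus \eqref{eq:hyp} holds w.h.p., and \eqref{eq:sandwich} gives $|\cS|\sim n$. Since $t\to-\infty$, this is the claim.

\medskip\noindent\emph{Case $n/b\to c_0\in(0,\infty)$.}
Here $t$ converges to the solution $t_\infty$ of $\E(g-t_\infty)_+=1/c_0$. The $\xi_i$ are asymptotically normal with bounded moments of each order. So for fixed $s$ and $k=0,1,2$,
\[
\frac1n\sum_i(\xi_i-s)_+^k\to\E(g-s)_+^k\quad\text{in probability},
\]
where the power $k=0$ denotes the indicator of positivity. Hence $\hat t\to t_\infty$, $N\sim n\bar\Phi(t)$, and $\mu$ tends to a positive constant. Condition \eqref{eq:hyp} holds as in the first case, and \eqref{eq:sandwich} gives $|\cS|\sim N$.

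\medskip\noindent\emph{Case $n/b\to\infty$.}
Put $t_1=m^{1/2-\varepsilon/4}$. By (K3), $n\Prob(\xi_1>t_1)\to0$, so w.h.p. no $\xi_i$ exceeds $t_1$. On $[1,t_1]$,
\[
-(\log\Psi)'(s)=-(\log\bar\Phi)'(s)+O(s^2/\sqrt m).
\]
This lies between $s/2$ and $3s$, and it is $(1+o(1))s$ as $s\to\infty$. Define $t_0\in[1,t_1]$ by $n\Psi(t_0)=bt_0$, and put $N_0=bt_0$. Then
\[
t_0\sim\sqrt{2\log(n/b)}\to\infty,\qquad t_0=O(m^{1/2-\varepsilon/2}).
\]
Let $\chi_i=t_0(\xi_i-t_0)$. The derivative estimates give $n\Prob(\chi_1>s)\sim N_0e^{-s}$ for each fixed $s\in\R$. They also give, for all $s\ge0$,
\begin{equation}\label{eq:tails}
n\Prob(\chi_1>s,\ \xi_1\le t_1)\le CN_0e^{-s/2},\qquad n\Prob(\chi_1>-s)\le CN_0e^{3s}.
\end{equation}
In the second bound, when $t_0-s/t_0<1$ we use $\Prob(\chi_1>-s)\le1\le C\Psi(1)$.

Restrict the sums below to $\xi_i\le t_1$, which w.h.p. changes nothing. Dominated convergence and Chebyshev's inequality then show that for fixed $s$ and $k=0,1,2$,
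\begin{equation}\label{eq:exp}
\sum_i(\chi_i-s)_+^k\sim k!\,N_0e^{-s}.
\end{equation}
With \eqref{eq:that}, this gives $t_0(\hat t-t_0)\to0$, $N\sim N_0$ and $t_0\mu\to1$ in probability.

By \eqref{eq:tails}, $\max_i\chi_i\le C\log m$ w.h.p., and $\E\sum_ie^{-4(\chi_i)_-}\le CN_0$. Moreover $cm^{3/2}\le N_0\le Cm^{2-\varepsilon/2}$. Thus \eqref{eq:hyp} holds w.h.p., with a smaller $\varepsilon$. Now \eqref{eq:sandwich} and \eqref{eq:exp} give $|\cS|\sim bt_0$. Finally, $\E(g-t)_+\sim\bar\Phi(t)/t$ as $t\to\infty$. So $t\sim\sqrt{2\log(n/b)}$, and $n\bar\Phi(t)\sim bt\sim bt_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}, parts 1 and 2]
Pass to subsequences again. If $n/b$ stays away from zero, Theorem~\ref{thm:count} gives $|\cS|<n$ w.h.p. So let $T=b/n\to\infty$. Both thresholds in \eqref{eq:sandwich} are then $\sim-T$, while (K3) gives $\min_i\xi_i\sim-\sqrt{2\log n}$.

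If $n\le(1-\varepsilon)n_*$, then
\[
(1-\varepsilon)T\ge\sqrt{3\log m}\ge\sqrt{2\log n},
\]
so all columns are active w.h.p. If $n\ge(1+\varepsilon)n_*$, then $(1+\varepsilon)T\le\sqrt{3\log m}\sim\sqrt{2\log n}$, so the shortest column is inactive w.h.p. This proves part 1.

The hypothesis of part 2 forces $n\sim n_*$, so $T\sim\sqrt{3\log m}$. Rewrite \eqref{eq:that} as
\[
\hat t+T=\frac1n\sum_i\xi_i+\frac1n\sum_i(\hat t-\xi_i)_+-\frac{\sigma T\hat t}{\sqrt m}.
\]
W.h.p. $\hat t\le-T/2$. By (K3) and the Cauchy--Schwarz inequality, $\E(-T/2-\xi_1)_+\le m^{-c}$. Hence each term on the right is $O(m^{-c})$ w.h.p., for a smaller $c>0$. By \eqref{eq:sandwich}, after decreasing $c$ once more, $n-|\cS|$ lies w.h.p. between the two counts
\[
\#\{i:\xi_i<-T\pm m^{-c}\}.
\]
These are binomial, and by (K3) both have mean $(1+o(1))n\bar\Phi(T)\to\nu$. Both therefore converge to the same Poisson law.
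\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Let $v_i=w_i\norm{\va_i}^2$, with $\vw$ from Theorem~\ref{thm:water}, so that $\sum_iv_i=m$. The $i$th row of $\mX$ is $w_i\va_i^\T\mM^{-1}$, and its norm is $(1+o(1))v_i/\sqrt m$ uniformly in $i$. By (K2), multiplying a row by $\mA$ multiplies its norm by $(1+o(1))\sqrt n$. Hence $\norm{\mX\mA}_{\row}\sim\sqrt{mn}$. The rows of $\mA^\dagger$ have norm $(1+o(1))\sqrt m/n$, so $\norm{\mA^\dagger\mA}_{\row}\sim\sqrt{mn}$ and $\norm{\mA^\dagger}_F^2\sim m/n$.

The vector with entries $v_i-(y_i)_+$ has $\prec N$ nonzero entries, each at most $\theta m^{-\kappa}$ in absolute value. On the other hand, $\sum_i(y_i)_+^2\ge N\theta^2$. Consequently
\[
\frac{\norm{\mX}_F^2}{\norm{\mA^\dagger}_F^2}\sim\frac n{m^2}\sum_i(y_i)_+^2=\frac{n\sum_i(\xi_i-\hat t)_+^2}{\big(\sum_i(\xi_i-\hat t)_+\big)^2}.
\]
In the three cases of the proof of Theorem~\ref{thm:count}, the right side is asymptotic to $1$, to $\E(g-t_\infty)_+^2/(\E(g-t_\infty)_+)^2$, and to $2n/N_0$, respectively. Each agrees with the stated formula.
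\end{proof}

\end{document}
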